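# Secrecy Capacity of Gaussian Channels under Information Density Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a secret can be sent over a Gaussian wiretap channel when the information density between the secret and the eavesdropper's observation must be bounded at every outcome. Firstly, for arbitrary channel matrices and an expected power constraint, we give a single-letter formula for the capacity under an upper bound, that is, under pointwise maximal leakage. The same rate is achievable under pure local differential privacy with a vanishing parameter. Hence these two metrics and (asymmetric) local information privacy share one capacity. The proof rests on a capacity-achieving code that lies inside a polytope with few vertices. Secondly, we show that a vanishing lower bound alone allows the full classical secrecy capacity. For degraded channels, we also find the capacity under both bounds together. In the scalar case, the upper bound costs less than half a nat, and this constant is sharp.

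## I. Introduction

A privacy guarantee that holds on average offers little to an individual whose data produces a revealing outcome. Several metrics therefore constrain *every* outcome of a mechanism. *Local differential privacy* (LDP) [1] bounds likelihood ratios. *Local information privacy* (LIP) [2] and its *asymmetric* version (ALIP) [3] bound the information density from both sides. *Pointwise maximal leakage* (PML) [4] corresponds to the upper bound alone.

Grosse et al. [5] showed that the lower bound protects against risk-averse adversaries, and it was later named *pointwise maximal cost* (PMC) [6]. They also showed that each bound can imply the other, with constants that depend on the smallest prior probability. These implications fade for large secrets. For a uniform secret of $nR$ nats, an upper bound implies a lower bound only if it is exponentially small, while a fixed lower bound gives an upper bound of about $nR$. This leaves open what each bound costs in utility, and whether the metrics differ in what they allow.

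We answer these questions for the Gaussian wiretap channel [7], [8]. Here utility is the rate at which the secret reaches an intended receiver. Under a mutual information constraint, the capacity is known for all channel matrices [9]–[11]. A pointwise constraint is much more demanding. Gaussian likelihood ratios are unbounded, and the guarantee must hold even when the eavesdropper's noise happens to be zero.

The closest earlier works follow two approaches. The first makes the eavesdropper's distribution approximate a prescribed one. Ling et al. [12] do this with lattice codes and an $L^\infty$ flatness condition, and come within half a nat of the secrecy capacity. For finite alphabets, approximation in Rényi divergence, including order infinity, is studied in [13]–[15]. The second approach is that of Merhav [16], who finds the exponent of the eavesdropper's probability of correct decoding for Wyner's random codes. That probability is an average over outcomes. We are not aware of a published determination of the Gaussian wiretap capacity under any of the pointwise metrics above.

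### A. Summary of contributions and outline

Let $H$ and $G$ be the channel matrices of the receiver and the eavesdropper. Our main result is that the capacity under PML, LIP, ALIP and LDP equals

$$
C_u=\sup_{K,T\succeq0,\ \operatorname{tr}K\le P}\Big\{I(X;HX+N\mid X+W)-\tfrac12\operatorname{tr}(GTG^\top)\Big\},
$$

where $X\sim\mathcal N(0,K)$, $W\sim\mathcal N(0,T)$ and the standard Gaussian vector $N$ are independent. Section III gives the converse bound and the code construction. Section IV proves the capacity theorem and evaluates it in closed form for scalar channels. Section V treats the lower bound on information density and relates the results to earlier approaches.

## II. System Model and Privacy Metrics

The secret $M$ is uniform on a finite set $\mathcal M$. A randomized mechanism maps it to channel inputs $X_1,\dots,X_n\in\mathbb R^d$. The receiver and the eavesdropper observe

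$$
Y_t=HX_t+N_{b,t},\qquad Z_t=GX_t+N_{e,t},\qquad t\in[n],
$$

where the noise vectors are independent and standard Gaussian, and $Y_t\in\mathbb R^{d_b}$. Bold letters denote blocks, viewed as matrices with $n$ columns and equipped with the Frobenius norm. The identity matrix is $\mathsf I$, and logarithms are natural. For a given $P>0$, the mechanism must satisfy

$$
\mathbb E\big[\|\mathbf X\|^2\mid M=m\big]\le nP\qquad\forall m\in\mathcal M. \tag{1}
$$

A *code* is such a mechanism together with a decoder that estimates $M$ from $\mathbf Y$. We write $\bar K=\frac1n\mathbb E[\mathbf X\mathbf X^\top]$ for its second-moment matrix.

We assume that $G$ has full row rank. This loses no generality, since we can rotate $Z_t$ and discard the coordinates that are pure noise. If $G=0$, our theorems reduce to the channel coding theorem.

*1) Context-aware privacy notions:* The densities $p(\mathbf z\mid m)$ are positive and continuous. The information density $i(m;\mathbf z)=\log\frac{p(\mathbf z\mid m)}{p(\mathbf z)}$ is therefore defined at every outcome.

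**Definition 1** (PML, PMC, ALIP and LIP, [2]–[6])**.** A code satisfies *$\epsilon_u$-PML* if $i(m;\mathbf z)\le\epsilon_u$ for all $m,\mathbf z$. It satisfies *$\epsilon_l$-PMC* if $i(m;\mathbf z)\ge-\epsilon_l$ for all $m,\mathbf z$. It satisfies *$(\epsilon_l,\epsilon_u)$-ALIP* if both hold, and *$\epsilon$-LIP* means $(\epsilon,\epsilon)$-ALIP.

*2) Local differential privacy:* The next notion does not depend on the prior of $M$.

**Definition 2** (LDP, [1])**.** A code satisfies *$\epsilon$-LDP* if $p(\mathbf z\mid m)\le e^\epsilon p(\mathbf z\mid m')$ for all $m,m',\mathbf z$.

Averaging over $m$ or $m'$ shows that $\epsilon$-LDP implies $\epsilon$-LIP.

A rate $R$ is *achievable* under a privacy constraint if some sequence of codes meets the constraint, has vanishing error probability, and has $\liminf\frac1n\log|\mathcal M|\ge R$. The *capacity* is the supremum of the achievable rates. Our converses use the average error probability, and our codes have vanishing maximal error probability.

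*3) Rate functions:* Given $K,T\succeq0$, let $X\sim\mathcal N(0,K)$ have channel outputs $Y$ and $Z$. Let $V=X+W$, where $W\sim\mathcal N(0,T)$ is independent of everything else. Unindexed letters refer to this Gaussian model. Define

$$
\begin{aligned}
C_b(K)&=I(X;Y), & C_l(K)&=I(X;Y)-I(X;Z),\\
F(K,T)&=I(X;Y)-I(V;Y)-\tfrac12\operatorname{tr}(GTG^\top), & C_u(K)&=\sup_{T\succeq0}F(K,T).
\end{aligned}
$$

Note that $0\le C_u(K)\le C_b(K)$. Let $C_u$ and $C_l$ be the suprema of $C_u(K)$ and $C_l(K)$ over $\mathcal K=\{K\succeq0:\operatorname{tr}K\le P\}$. Since $V-X-Y$ is a Markov chain,

$$
F(K,T)=\tfrac12\log\det\big(\mathsf I+H\operatorname{Cov}(X\mid V)H^\top\big)-\tfrac12\operatorname{tr}(GTG^\top). \tag{2}
$$

For $K\succ0$, put $\Phi=\operatorname{Cov}(X\mid Y)=(K^{-1}+H^\top H)^{-1}$. Then

$$
I(V;Y)=\tfrac12\log\det(K+T)-\tfrac12\log\det(\Phi+T). \tag{3}
$$

**Remark 1.** The matrix $\operatorname{Cov}(X\mid V)$ is nondecreasing in $K$ and homogeneous of degree one in $(K,T)$. By (2), $C_u(K)$ is nondecreasing, and $C_u(cK)\le c\,C_u(K)$ for $c\ge1$. For $K\in\mathcal K$ and $\eta>0$, set $c_\eta=1+2\eta d/P$ and $K_\eta=(K+\eta\mathsf I)/c_\eta$. Then $K_\eta\succ0$, $\operatorname{tr}K_\eta<P$, and

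$$
C_u(K)\le C_u(K+\eta\mathsf I)\le c_\eta\,C_u(K_\eta).
$$

As $\eta\to0$, we have $c_\eta\to1$, $C_b(K_\eta)\to C_b(K)$ and $C_l(K_\eta)\to C_l(K)$.

*4) New and existing results:* We use one result from the wiretap literature: the capacity under the constraint $I(M;\mathbf Z)=o(n)$ equals $C_l$ [9]–[11]. Table I places the new results next to it.

| Constraint | Capacity | Source |
|---|---|---|
| $I(M;\mathbf Z)=o(n)$ | $C_l$ | [9]–[11] |
| PML, LIP, ALIP or LDP with fixed positive parameters | $C_u$ | Corollary 1 |
| PML with $\epsilon_u=n\lambda+o(n)$ | $\sup_{\mathcal K}\min\{C_b(K),C_u(K)+\lambda\}$ | Theorem 1 |
| PMC with $\epsilon_l\to0$ | $C_l$ | Theorem 2 |
| The last two together, degraded channels | $\sup_{\mathcal K}\min\{C_l(K),C_u(K)+\lambda\}$ | Theorem 2 |

*Table I: Capacities of the Gaussian wiretap channel.*

## III. Bounding Information Density over Gaussian Noise

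### A. A converse bound

The first statement uses a change of measure in the manner of Dueck and Körner [17]. We bound the divergence between the receiver's observation and a processed version of the eavesdropper's.

**Proposition 1.** Consider a code that satisfies $\epsilon_u$-PML and has average error probability $p_{\rm err}$. For every $K\succ0$ with $K\succeq\bar K$,

$$
(1-p_{\rm err})\big(\log|\mathcal M|-\epsilon_u\big)\le nC_u(K)+\log2 .
$$

*Proof:* Fix $\eta>0$. By (3), the function $F(K,T)-\frac\eta2\operatorname{tr}T$ is smooth in $T\succeq0$. It tends to $-\infty$ as $\operatorname{tr}T\to\infty$, so it has a maximizer $T$. Put $E=(\Phi+T)^{-1}-(K+T)^{-1}$. Differentiating in positive semidefinite directions and along the ray through $T$ gives

$$
E\preceq G^\top G+\eta\mathsf I,\qquad \operatorname{tr}(ET)=\operatorname{tr}(GTG^\top)+\eta\operatorname{tr}T. \tag{4}
$$

Let $\tilde Y=\operatorname{Cov}(Y\mid V)^{-1/2}\,Y$, which is an invertible function of $Y$. Linear regression gives $\tilde Y=\tilde GV+\tilde N$, where $\tilde N$ is standard Gaussian and independent of $V$. The posterior precision of $V$ is therefore $(\Phi+T)^{-1}=(K+T)^{-1}+\tilde G^\top\tilde G$, so that $\tilde G^\top\tilde G=E$. Since $W$ is independent of $(X,\tilde Y)$,

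$$
\mathbb E\|\tilde Y-\tilde GX\|^2=\mathbb E\|\tilde N\|^2-\mathbb E\|\tilde GW\|^2=d_b-\operatorname{tr}(ET). \tag{5}
$$

By the first part of (4), we can write $\tilde G=A_1G+\sqrt\eta\,A_2$, where $[A_1\ A_2]$ has operator norm at most one. The eavesdropper can multiply her observation by $A_1$ and add Gaussian noise of covariance $\mathsf I-A_1A_1^\top$. Given the input $x$, the result $\tilde Z$ has law $\mathcal N(A_1Gx,\mathsf I)$.

Define $\kappa(x)=D\big(P_{\tilde Y\mid X=x}\,\|\,\mathcal N(A_1Gx,\mathsf I)\big)$. Using (5), the Cauchy–Schwarz inequality and $h(\tilde Y\mid V)=\frac{d_b}2\log(2\pi e)$, we get

$$
\begin{aligned}
\mathbb E\,\kappa(X)&=-h(\tilde Y\mid X)+\tfrac{d_b}2\log(2\pi)+\tfrac12\mathbb E\|\tilde Y-\tilde GX+\sqrt\eta A_2X\|^2\\
&\le h(\tilde Y\mid V)-h(\tilde Y\mid X)-\tfrac12\operatorname{tr}(ET)+\zeta\\
&\le F(K,T)+\zeta ,
\end{aligned}
$$

where $\zeta=\sqrt{\eta d_b\operatorname{tr}K}+\frac\eta2\operatorname{tr}K$. The last step uses the second part of (4).

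Now apply both transformations to each letter of the code's outputs. The function $\kappa$ is a constant plus a positive semidefinite quadratic form, and $\bar K\preceq K$. Hence

$$
D\big(P_{M\tilde{\mathbf Y}}\,\|\,P_{M\tilde{\mathbf Z}}\big)\le\sum_{t=1}^n\mathbb E\,\kappa(X_t)\le n\big(C_u(K)+\zeta\big).
$$

View the decoder as a function of $\tilde{\mathbf Y}$. It is correct with probability $1-p_{\rm err}$. Applied to $\tilde{\mathbf Z}$, it is correct with probability at most $e^{\epsilon_u}/|\mathcal M|$, because every posterior probability of $M$ given $\mathbf Z$ obeys this bound. By data processing, the divergence above is at least $(1-p_{\rm err})(\log|\mathcal M|-\epsilon_u)-\log2$. Letting $\eta\to0$ completes the proof. ∎

### B. A capacity-achieving code inside a polytope with few vertices

Let $\varphi_{\mathbf x}$ be the eavesdropper's density when the input is $\mathbf x$. Then

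$$
\log\varphi_{\mathbf x}(\mathbf z)=\langle G\mathbf x,\mathbf z\rangle-\tfrac12\|G\mathbf x\|^2+\log\varphi_{\mathbf 0}(\mathbf z).
$$

A linear function on a polytope is maximized at a vertex. So if $\mathbf x$ lies in the convex hull of a finite set $\mathcal V$, then for *every* $\mathbf z$,

$$
\varphi_{\mathbf x}(\mathbf z)\le\exp\Big(\tfrac12\max_{\mathbf v\in\mathcal V}\|G\mathbf v\|^2-\tfrac12\|G\mathbf x\|^2\Big)\sum_{\mathbf v\in\mathcal V}\varphi_{\mathbf v}(\mathbf z). \tag{6}
$$

A mechanism that occasionally sends a random vertex thus gives every outcome an alternative explanation. This is useful if the vertices are few and not much longer than the codewords. The next statement shows that such a polytope can contain a code of full rate. The construction combines the dictionaries of sparse superposition codes [18] with Marton's selection of jointly typical tuples [19].

**Proposition 2.** Let $K\succ0$, $T\succeq0$ and $\gamma>0$, and assume that $\Phi^{-1}T$ has rational eigenvalues. For all large $n$, there are codewords $\mathbf x_1,\dots,\mathbf x_J\in\mathbb R^{d\times n}$ with $J\le e^{O(n)}$, and a finite set $\mathcal V\subset\mathbb R^{d\times n}$, such that:

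1. The receiver can identify the codeword with maximal error probability $o(1)$.
2. $J\ge e^{n(I(X;Y)-\gamma)}$ and $J/|\mathcal V|\ge e^{n(I(X;Y)-I(V;Y)-\gamma)}$.
3. Uniformly in $j\in[J]$ and $\mathbf v\in\mathcal V$, we have $\frac1n\mathbf x_j\mathbf x_j^\top=K+o(1)$ and $\frac1n\mathbf v\mathbf v^\top=K+T+o(1)$.
4. Every codeword lies in the convex hull of $\mathcal V$.

*Proof:* The claims are preserved by an invertible linear change of input coordinates, with $H$ changed accordingly. We may therefore assume that $\Phi=\mathsf I$ and $T=\operatorname{diag}(t_1,\dots,t_d)$ with rational $t_k\ge0$. Choose a positive integer $L$ such that every $L_k=L/(1+t_k)$ is an integer.

*1) Splitting the input.* Call a pair $\sigma=(k,l)\in[d]\times[L]$ a *section* in row $k$. Let $\xi_{kl}$ be independent standard Gaussians that are independent of $Y$, and put

$$
U_{kl}=\big(\mathbb E[X\mid Y]\big)_k+\sqrt L\,\xi_{kl}.
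$$

Given $Y$, the vector of row averages of $U$ is Gaussian with mean $\mathbb E[X\mid Y]$ and covariance $\mathsf I$. We may thus take this vector to be $X$. The deviations of the $U_{kl}$ from their row averages are independent of $(X,Y)$. Hence $Y-HX$ is independent of $U$, and $I(U;Y)=I(X;Y)$.

A *selection* is a set $\mathcal S$ that contains exactly $L_k$ sections from each row $k$. Averaging each row of $U$ over $\mathcal S$ gives a vector with the same conditional mean and with conditional covariance $\mathsf I+T$. Jointly with $Y$, it is distributed as $V$. The same independence argument gives $I(U_{\mathcal S};Y)=I(V;Y)$.

Put $r_\sigma=I(U_\sigma;Y)$. The $U_\sigma$ are independent given $Y$, so every set $\mathcal S$ of sections satisfies

$$
\Gamma_{\mathcal S}:=D\Big(P_{U_{\mathcal S}}\,\Big\|\,\prod_{\sigma\in\mathcal S}P_{U_\sigma}\Big)=\sum_{\sigma\in\mathcal S}r_\sigma-I(U_{\mathcal S};Y). \tag{7}
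$$

*2) The dictionary.* Let $\beta=\gamma/(2dL)$. For each section $\sigma$, draw $\lceil e^{n(r_\sigma-\beta)}\rceil$ words in $\mathbb R^n$ from $P_{U_\sigma}^{\otimes n}$, all independently. A *tuple* on $\mathcal S$ specifies one word index in each section of $\mathcal S$. It is *typical* if the Gram matrix of its words, divided by $n$, is entrywise within $n^{-1/3}$ of $\operatorname{Cov}(U_{\mathcal S})$. It is *full* if $\mathcal S$ contains all sections.

The log-likelihood ratio of $P_{U_{\mathcal S}}^{\otimes n}$ to the product of its marginals is affine in the Gram matrix. It equals $n\Gamma_{\mathcal S}+O(n^{2/3})$ on the typical set. Under $P_{U_{\mathcal S}}^{\otimes n}$, that set has probability tending to one. Therefore

$$
\mathbb P[\text{a fixed tuple on }\mathcal S\text{ is typical}]=e^{-n\Gamma_{\mathcal S}+o(n)}. \tag{8}
$$

Every full tuple, and every tuple on a selection, defines a point of $\mathbb R^{d\times n}$. Its $k$th row is the average of the tuple's words from row $k$. Let $\mathcal V$ consist of the points of all typical tuples on all selections. The number of selections does not depend on $n$, and section $\sigma$ has at most $2e^{nr_\sigma}$ words. By (7) and (8),

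$$
\mathbb E|\mathcal V|\le e^{nI(V;Y)+o(n)}. \tag{9}
$$

*3) Decoding.* In each section $\sigma$, the receiver looks for a unique word $\mathbf u$ with

$$
\sum_{t=1}^n\log\frac{p_{U_\sigma\mid Y}(u_t\mid y_t)}{p_{U_\sigma}(u_t)}\ge n(r_\sigma-\beta/2). \tag{10}
$$

Fix a full tuple and condition on its words. Suppose that it is typical and that its point is sent. The joint empirical second moments of these words and the channel noise converge in probability to the covariance of $(U,Y-HX)$. The convergence is uniform over typical values of the words. The left side of (10), divided by $n$, is an affine function of these moments, so it tends to $r_\sigma$ for the transmitted word.

Every other word is independent of $\mathbf Y$. By Markov's inequality, it satisfies (10) with probability at most $e^{-n(r_\sigma-\beta/2)}$. Hence some wrong word passes with probability at most $dL\,e^{-n\beta/2}$. Conditional on typicality, the error probability averaged over the dictionary is thus at most some positive $\delta_n\to0$.

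*4) Fixing the dictionary.* Call a full tuple *good* if it is typical and its error probability, for the realized dictionary, is at most $\sqrt{\delta_n}$. The codewords are the points of the good tuples, and $J$ is their number. By Markov's inequality, a typical tuple is good with conditional probability at least $1-\sqrt{\delta_n}$. By (7) and (8),

$$
\mathbb EJ\ge e^{n(I(X;Y)-\gamma/2)-o(n)}.
$$

Together with (9), this shows that

$$
J-e^{n(I(X;Y)-\gamma)}-e^{n(I(X;Y)-I(V;Y)-\gamma)}|\mathcal V|
$$

has positive expectation for large $n$. Fix a dictionary for which it is positive. Claims 1 and 2 follow, and claim 3 follows from typicality.

Finally, the restriction of a typical full tuple to any selection is typical, so it gives a point of $\mathcal V$. The average of these points over all selections is the point of the full tuple. This proves claim 4. ∎

### C. Partitioning a code for all outcomes at once

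The last ingredient is a random partition of the kind used by Csiszár [20], made uniform over a continuum of outcomes. For a family of functions $(f_j)_{j\in[J]}$, write $\bar f=\frac1J\sum_jf_j$.

**Proposition 3.** Let $\gamma>0$, $J\le e^{O(n)}$ and $|\mathcal M|\le Je^{-n\gamma}$. Consider at most two families $(f_j)_{j\in[J]}$ of positive functions whose logarithms are $O(n)$-Lipschitz on the ball $\|\mathbf z\|\le n$. For large $n$, there is a partition of $[J]$ into bins $(\mathcal B_m)_{m\in\mathcal M}$ of sizes $(1+O(1/n))J/|\mathcal M|$ such that each family satisfies

$$
\bigg|\frac1{|\mathcal B_m|}\sum_{j\in\mathcal B_m}f_j(\mathbf z)-\bar f(\mathbf z)\bigg|\le O(1/n)\,\bar f(\mathbf z)+O(n^3)\,\frac{|\mathcal M|}J\max_jf_j(\mathbf z) \tag{11}
$$

uniformly over $m$ and over $\mathbf z$ in the ball.

*Proof:* Assign the indices to bins independently and uniformly. For fixed $m$ and $\mathbf z$, the sum $S=\frac{|\mathcal M|}J\sum_{j\in\mathcal B_m}f_j(\mathbf z)$ has mean $\bar f(\mathbf z)$. It consists of independent terms in $[0,b]$, where $b=\frac{|\mathcal M|}J\max_jf_j(\mathbf z)$. Bernstein's inequality gives

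$$
\mathbb P\big[|S-\bar f(\mathbf z)|>\bar f(\mathbf z)/n+n^3b\big]\le2e^{-n^2/3}.
$$

The ball has an $n^{-3}$-net with $e^{O(n\log n)}$ points. Take a union bound over the net, the bins, the given families and the constant family $f_j=1$. It shows that some assignment has none of these deviations.

The constant family gives the bin sizes. Moving from a net point to a point within distance $n^{-3}$ changes each $f_j$ by a factor $1+O(n^{-2})$. Dividing $S$ by $|\mathcal M||\mathcal B_m|/J=1+O(1/n)$ then yields (11). ∎

## IV. Application to Secrecy Capacity

**Theorem 1.** For all $H$, $G$, $P$ and $\lambda\ge0$, the capacity under $(n\lambda+o(n))$-PML is

$$
\sup_{K\in\mathcal K}\min\{C_b(K),\,C_u(K)+\lambda\}. \tag{12}
$$

For $\lambda=0$, this equals $C_u$, and every rate below $C_u$ is achievable under $\epsilon$-LDP with $\epsilon=O(n^{-1/2})$.

*Proof:*

*1) Converse.* Suppose that $R$ is achievable. Pass to a subsequence of codes along which $\bar K$ converges to some $K\in\mathcal K$. Fano's inequality and $I(\mathbf X;\mathbf Y)\le nC_b(\bar K)$ give $R\le C_b(K)$. For every $\eta>0$, Proposition 1 and Remark 1 give

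$$
R\le C_u(K+\eta\mathsf I)+\lambda\le c_\eta C_u(K_\eta)+\lambda .
$$

Evaluating the minimum in (12) at $K_\eta$ and letting $\eta\to0$ shows that $R$ is at most (12).

*2) The mechanism.* Let $R>0$ be smaller than (12). By Remark 1, there are $K\succ0$ with $\operatorname{tr}K<P$, $T\succeq0$ and $\gamma>0$ such that

$$
R+3\gamma<\min\{I(X;Y),\,F(K,T)+\lambda\}. \tag{13}
$$

By continuity in $T$, we may assume that $\Phi^{-1}T$ has rational eigenvalues. Take the codewords and vertices of Proposition 2, and write $\varphi_j=\varphi_{\mathbf x_j}$. Apply Proposition 3 to the family $(\varphi_j)$ with $|\mathcal M|=\lceil e^{nR}\rceil$. Let $p_m$ be the average of $\varphi_j$ over $\mathcal B_m$.

Let $q_{\mathcal V}=\frac1{|\mathcal V|}\sum_{\mathbf v}\varphi_{\mathbf v}$, and let $g$ be the eavesdropper's density for i.i.d. $\mathcal N(0,K)$ inputs. Borrowing a term from [21], call an input distribution a *blanket* if it has expected energy $O(n)$ and its output density $q$ satisfies $q\ge(q_{\mathcal V}+g)/3$. Here we use the blanket with $q=(q_{\mathcal V}+g)/2$.

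Put $\delta=n^{-1/2}$. With probability $\delta$, the mechanism ignores $M$ and sends a sample from the blanket. Otherwise it sends a uniformly chosen codeword from the bin of $M$. For every secret, the error probability is at most $\delta+o(1)$. The expected energy is $n(\operatorname{tr}K+o(1))$, so (1) holds for large $n$.

*3) Privacy.* By (6) and Proposition 2, for large $n$,

$$
\varphi_j\le|\mathcal V|\,e^{\frac n2\operatorname{tr}(GTG^\top)+o(n)}q_{\mathcal V}\le Je^{-n(F(K,T)-2\gamma)}q_{\mathcal V}
$$

everywhere. Substituting this into (11) and using (13) gives, on the ball $\|\mathbf z\|\le n$,

$$
|p_m-\bar\varphi|\le O(1/n)\big(\bar\varphi+e^{n\lambda}q\big). \tag{14}
$$

Since $GKG^\top\succ0$, there is a constant $c>0$ such that

$$
\log\frac{\varphi_j(\mathbf z)}{g(\mathbf z)}\le O(n)+O(\sqrt n)\|\mathbf z\|-c\|\mathbf z\|^2 .
$$

Outside the ball we therefore have $\varphi_j\le g/n$ for all $j$ and large $n$. So (14) holds for every $\mathbf z$.

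The mechanism has output density $p(\mathbf z\mid m)=(1-\delta)p_m(\mathbf z)+\delta q(\mathbf z)$. Put $\rho=(1-\delta)\bar\varphi+\delta q$. Then (14) and the bin sizes give, uniformly in $m$ and $\mathbf z$,

$$
\bigg|\frac{p(\mathbf z\mid m)}{\rho(\mathbf z)}-1\bigg|\le O(n^{-1/2})\,e^{n\lambda},\qquad\frac{p(\mathbf z)}{\rho(\mathbf z)}=1+O(1/n). \tag{15}
$$

Hence $i(m;\mathbf z)\le n\lambda+o(1)$. The density $\rho$ does not depend on $m$, so for $\lambda=0$ the code satisfies $O(n^{-1/2})$-LDP. ∎

**Corollary 1.** For any fixed $\epsilon,\epsilon_l,\epsilon_u\in(0,\infty)$, the capacities under $\epsilon$-PML, $\epsilon$-LIP, $(\epsilon_l,\epsilon_u)$-ALIP and $\epsilon$-LDP all equal $C_u$.

*Proof:* Each constraint implies $o(n)$-PML. For large $n$, each is implied by $O(n^{-1/2})$-LDP. ∎

For a scalar channel, normalize $P=1$ and let $s_b=H^2$ and $s_e=G^2$ be the signal-to-noise ratios.

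**Corollary 2.** If $s_b\le s_e$, then $C_u=0$. If $s_b>s_e>0$, then

$$
C_u=\frac12\log\frac{1+s_b}{1+s_v}-\frac{s_v-s_e}2,\qquad\text{where } s_v>0\text{ solves }\ \frac{s_v^2}{1+s_v}=\frac{s_bs_e}{1+s_b}. \tag{16}
$$

In this case $0<C_l-C_u<\frac12$, and the constant $\frac12$ cannot be improved.

*Proof:* By Remark 1, $K=1$ is optimal. By (2),

$$
F(1,T)=\tfrac12\log\Big(1+\frac{s_bT}{1+T}\Big)-\tfrac12s_eT .
$$

This function is concave, with slope $(s_b-s_e)/2$ at zero, which settles the case $s_b\le s_e$. Otherwise its maximizer solves $s_e(1+T)(1+T+s_bT)=s_b$. Substituting $s_v=s_e(1+T)$ gives (16).

Put $u=s_v-s_e>0$. The equation in (16) reads $u=\frac{s_v}{1+s_v}-\frac{s_e}{1+s_b}$. Thus $u<1$, so $s_v<1+s_e$ and in turn $u<\frac{1+s_e}{2+s_e}$. Since $C_l=\frac12\log\frac{1+s_b}{1+s_e}$,

$$
0<2(C_l-C_u)=u+\log\Big(1+\frac u{1+s_e}\Big)\le u\,\frac{2+s_e}{1+s_e}<1 .
$$

If $s_e\to\infty$ and $s_e/s_b\to0$, then $u\to1$, and the gap tends to $\frac12$. ∎

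**Example 1.** Fix the ratio $r=s_b/s_e>1$.

- At low signal-to-noise ratio, $C_u\sim\frac12(\sqrt{s_b}-\sqrt{s_e})^2$, whereas $C_l\sim\frac12(s_b-s_e)$.
- At high signal-to-noise ratio, $C_u\to\frac12(\log r-1+1/r)$, whereas $C_l\to\frac12\log r$.

For $s_b=10$ and $s_e=1$, we get $C_u\approx0.483$ and $C_l\approx0.852$ nats.

## V. The Cost of the Lower Bound on Information Density

### A. Secrecy against risk-averse adversaries

We call the channel *degraded* if $G^\top G\preceq H^\top H$. In this case the eavesdropper's observation can be simulated from the receiver's.

**Theorem 2.** For all $H$, $G$ and $P$, the capacity under $o(1)$-PMC is $C_l$. For $\lambda\ge0$, the capacity under $(o(1),\,n\lambda+o(n))$-ALIP is at least

$$
\sup_{K\in\mathcal K}\min\{C_l(K),\,C_u(K)+\lambda\}, \tag{17}
$$

with equality if the channel is degraded.

*Proof:*

*1) Converse.* Under $\epsilon_l$-PMC, every posterior of $M$ is a mixture that gives weight $e^{-\epsilon_l}$ to the uniform distribution. Concavity of entropy yields $I(M;\mathbf Z)\le\epsilon_l\log|\mathcal M|$. Reliability forces $\log|\mathcal M|=O(n)$, so $I(M;\mathbf Z)=o(n)$. The rate is therefore at most $C_l$ by [9]–[11].

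Now let the channel be degraded. Let $Q_{\mathbf Y}$ and $Q_{\mathbf Z}$ be the output laws for i.i.d. $\mathcal N(0,\bar K)$ inputs. Two applications of data processing give

$$
\begin{aligned}
I(M;\mathbf Y)-I(M;\mathbf Z)&\le I(\mathbf X;\mathbf Y)-I(\mathbf X;\mathbf Z)\\
&=nC_l(\bar K)-D(P_{\mathbf Y}\|Q_{\mathbf Y})+D(P_{\mathbf Z}\|Q_{\mathbf Z})\le nC_l(\bar K).
\end{aligned}
$$

The converse of Theorem 1 now applies with $C_l(K)$ in place of $C_b(K)$.

*2) Reserving some noise.* It remains to achieve (17), since (17) equals $C_l$ when $\lambda\ge C_l$. Let $R>0$ be smaller than (17). By Remark 1, we can choose $K\succ0$ with $\operatorname{tr}K<P$, together with $T$ and $\gamma$, so that (13) holds and

$$
R+3\gamma<I(X;Y)-I(X;Z). \tag{18}
$$

Let the mechanism add independent $\mathcal N(0,\tau\mathsf I)$ noise to each input. After whitening the outputs, which does not change the information density, the channel matrices become

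$$
(\mathsf I+\tau HH^\top)^{-1/2}H\qquad\text{and}\qquad\Sigma_*^{1/2}G,\qquad\text{where }\Sigma_*=(\mathsf I+\tau GG^\top)^{-1}\prec\mathsf I .
$$

For small $\tau>0$, both (13) and (18) persist, and $\operatorname{tr}K+\tau d<P$. From now on, $H$ and $G$ denote the new matrices. We perturb $T$ to meet the rationality condition and take the code of Proposition 2 for this channel.

The mechanism may also omit the added noise. The eavesdropper's noise then has covariance $\Sigma_*$ in the whitened coordinates. Since $G$ has full row rank, the mechanism can therefore induce any Gaussian output letter whose covariance is at least $\Sigma_*$.

*3) Covering large likelihood ratios.* Put $a=e^{n(I(X;Z)+\gamma)}$ and $f_j=\min\{\varphi_j,ag\}$. For $\theta>0$,

$$
0\le\varphi_j-f_j\le a^{-\theta}\varphi_j^{1+\theta}g^{-\theta}=a^{-\theta}e^{\theta D_{1+\theta}(\varphi_j\|g)}\,\psi_j .
$$

Here $D_{1+\theta}$ is the Rényi divergence, and $\psi_j$ is a Gaussian density with independent letters. Its mean is $(1+\theta)\Sigma_\theta G\mathbf x_j$, and each letter has covariance

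$$
\Sigma_\theta=\big((1+\theta)\mathsf I-\theta(\mathsf I+GKG^\top)^{-1}\big)^{-1}.
$$

The quantity $\frac1nD_{1+\theta}(\varphi_j\|g)$ is an affine function of $\frac1n\mathbf x_j\mathbf x_j^\top=K+o(1)$. Its coefficients are continuous in $\theta\ge0$ and do not depend on $n$. At $\theta=0$ and the matrix $K$, its value is $I(X;Z)$. Fix $\theta>0$ so small that $\Sigma_\theta\succeq\Sigma_*$ and that this quantity is at most $I(X;Z)+\gamma/2$ for large $n$. Then

$$
\bar\varphi-\bar f\le e^{-n\theta\gamma/2}\,\bar\psi , \tag{19}
$$

and $\bar\psi$ is induced by an input of expected energy $O(n)$.

*4) Privacy.* Use the mechanism of Theorem 1 with the blanket $q=(q_{\mathcal V}+g+\bar\psi)/3$. Choose the partition by applying Proposition 3 to both $(\varphi_j)$ and $(f_j)$. Reliability and (15) hold as before, so $i(m;\mathbf z)\le n\lambda+o(1)$. The expected energy is $n(\operatorname{tr}K+\tau d+o(1))$, so (1) holds for large $n$.

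By (18), we have $\frac{|\mathcal M|}J\max_jf_j\le e^{-n\gamma}g$ for large $n$. On the ball, (11) and (19) now give

$$
p_m\ge\frac1{|\mathcal B_m|}\sum_{j\in\mathcal B_m}f_j\ge\bar\varphi-O(1/n)(\bar\varphi+q).
$$

Outside the ball, the same lower bound holds because $\bar\varphi\le g/n$. Hence $p(\mathbf z\mid m)\ge(1-O(n^{-1/2}))\rho(\mathbf z)$ everywhere. The second part of (15) then gives $i(m;\mathbf z)\ge-O(n^{-1/2})$. ∎

### B. Relationship to maximal leakage and output approximation

Proposition 1 uses the privacy constraint only to bound the eavesdropper's probability of guessing $M$. It therefore also holds when $\epsilon_u$ is replaced by *maximal leakage* [22], which for a uniform secret is the logarithm of $|\mathcal M|$ times the optimal guessing probability. On Gaussian channels, protecting every outcome thus costs no more rate than controlling this average.

It matters that the information density is taken with respect to the code's own output distribution. The next remark shows that Theorem 1 cannot be obtained by approximating the usual Gaussian output.

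**Remark 2.** Consider the scalar channel with $P=1$, and put $\alpha_b^2=\frac{s_b}{1+s_b}$ and $\alpha_e^2=\frac{s_e}{1+s_e}$ with $\alpha_b,\alpha_e>0$. Suppose that every $p(\mathbf z\mid m)$ is at most $e^{o(n)}$ times the density of $\mathcal N(0,1+s_e)^{\otimes n}$. If $\alpha_e\ge\alpha_b^2$, no positive rate is achievable.

To see this, let $\mu=\mathcal N(0,1)^{\otimes n}$ and let $\mathbf N\sim\mu$ be independent noise. Let $\ell_\alpha$ be the density, relative to $\mu$, of $\alpha\mathbf X+\sqrt{1-\alpha^2}\,\mathbf N$ given $M=m$. The semigroup property of the Ornstein–Uhlenbeck kernel gives

$$
\int\ell_{\alpha_b}^2\,d\mu=\mathbb E\big[\ell_{\alpha_b^2}(\mathbf X)\mid M=m\big]\le\sup\ell_{\alpha_b^2}\le\sup\ell_{\alpha_e}\le e^{o(n)}.
$$

Relative entropy is at most the Rényi divergence of order two, so $I(M;\mathbf Y)=o(n)$. The condition holds for $s_b=10$ and $s_e=5$, where $C_u\approx0.077$ nats.

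### C. Discussion

For a fixed finite secret, a lower bound on information density always implies an upper bound, while the reverse implication requires the high-privacy regime [5]. In terms of achievable rates, the order is reversed. Once a sublinear upper bound is imposed, a vanishing lower bound can be added for free. Once a vanishing lower bound is imposed, adding a sublinear upper bound costs $C_l-C_u$. For scalar channels, (17) becomes $\min\{C_l,C_u+\lambda\}$. The lower bound is then redundant for $\lambda\le C_l-C_u$, and the upper bound is redundant for $\lambda\ge C_l-C_u$.

Our achievability proofs use the expectation in (1), because the rarely transmitted vertices can exceed the power budget. Under an energy constraint on every transmitted block, the converses remain valid, but we do not claim that they are tight. We also make no claim of computational efficiency.

## VI. Conclusion

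We determined the capacity of every Gaussian wiretap channel under an upper bound on information density, and showed that it is also the capacity under LIP, ALIP and pure LDP. The optimal codes lie in the convex hull of a much smaller set of inputs, which the mechanism sends with vanishing probability. We further showed that a vanishing lower bound alone can be met at the classical secrecy capacity. The capacity under both bounds for non-degraded channels with $\lambda>0$, and the corresponding capacities of general discrete channels, are not settled here.
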